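# CONDITIONALLY VALID INFERENCE AFTER PRE-TESTING IN PROXY-SVARs WITH WEAK PROXIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in proxy-SVARs is complicated by weakly identified nuisance parameters and by the screening of proxies before results are reported. We address both problems through one result on the normal location model with known covariance matrix. The expectation of any integrable statistic admits a non-randomized confidence set, built from one-dimensional Gaussian averages, whose coverage is at least nominal conditional on the outcome of any known pre-test. No identification, smoothness or dimension condition is needed. We apply this result to recursively identified proxy-SVARs with a full set of proxies for the target shocks, for the non-target shocks, or for both. We assume that the reduced form estimator is uniformly asymptotically normal and that the pre-test satisfies a continuity condition met by common threshold rules. The confidence sets for relative impulse responses, absolute impulse responses (up to sign) and variance shares are then asymptotically valid uniformly in proxy strength, conditional on any outcome whose probability is bounded away from zero. They agree to first order with delta-method intervals when identification is strong and the probability of the outcome is locally constant and positive in the limit. No tuning parameter is involved.

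## 1. Introduction

External instruments, or proxies, identify structural shocks in a vector autoregression through their covariances with the reduced form innovations; see Mertens and Ravn (2013) and Montiel Olea, Stock and Watson (2021). When these covariances are small, conventional confidence intervals for impulse response functions [IRFs] are unreliable. For relative IRFs with one proxy and one shock, Montiel Olea et al. (2021) provide a remedy of the Anderson–Rubin type.

Angelini, Cavaliere and Fanelli (2024) [ACF] draw attention to two remaining difficulties. First, with $k>1$ target shocks, a hypothesis on a single response involves weakly identified nuisance parameters. The test inversion they examine removes these by fixing $k^2$ impact coefficients, although $k(k-1)/2$ restrictions suffice for identification. Second, investigators choose their identification strategy after looking at the strength of the proxies, and this distorts later inference.

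ACF propose to instrument the non-target shocks when better proxies exist for them. They check those proxies by a bootstrap normality test that is asymptotically independent of the sample statistics; see also Cavaliere, Fanelli and Georgiev (2025). They establish independence along strong and local-to-zero sequences, without claiming uniformity, and leave the joint use of both groups of proxies to future work.

This paper treats the two difficulties together. We take the pre-test as given and construct confidence sets that are valid conditional on its outcome, however weak the proxies are.

The main result is Proposition 2. Without a pre-test it reads as follows. Let $X\sim N(\mu,V)$, let $F(X)$ be any integrable statistic, and let $\phi$ be the standard normal density. Then, with probability at least $0.95$,
$$
EF(X)\in\Big\{\int F\big(X+(s-g)v\big)\phi(s)\,ds:\ |g|\le1.96,\ v'V^{-1}v\le1\Big\}.\tag{1}
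$$
The right side is observable, and for linear $F$ it is the textbook interval. After a pre-test, the bound on $g$ is replaced by a bound on a one-dimensional conditional $p$-value. Every polynomial in $\mu$ has an unbiased estimator, so (1) yields a test of any polynomial restriction, whether or not its gradient vanishes. The hypotheses of interest in recursive proxy-SVARs are of this kind.

Under the assumptions of Section 4, the resulting procedure has four properties. First, it is uniformly valid for any fixed number of shocks, with no restrictions beyond the recursive ones and no special structure on the asymptotic covariance matrix. Second, validity holds conditional on pre-test outcomes of non-vanishing probability. Third, it costs nothing to first order under strong identification, provided the probability of the outcome is locally constant and positive in the limit. Fourth, when both groups of proxies are used, it is enough for the third property that one group be strong, and the investigator need not know which.

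Several literatures are related. Subvector Anderson–Rubin tests with reduced degrees of freedom rely on homoskedasticity or on a Kronecker covariance structure (Guggenberger, Kleibergen, Mavroeidis and Chen, 2012; Guggenberger, Kleibergen and Mavroeidis, 2024). The two-step methods of Chaudhuri and Zivot (2011), D. Andrews (2017) and I. Andrews (2018) are more general and can be efficient, or nearly so, under strong identification. They use tuning constants, and their guarantees are unconditional. Andrews and Mikusheva (2016) and Bei and Navjeevan (2026) obtain critical values for minimum distance statistics from the geometry of the null. Singular polynomial restrictions are studied by Drton (2009), Dufour, Renault and Zinde-Walsh (2025) and, with randomized incomplete U-statistics, by Sturma, Drton and Leung (2024).

Conditional inference after selection is well developed for linear functions of a normal mean; see Fithian, Sun and Taylor (2014), Lee, Sun, Sun and Taylor (2016) and Andrews, Kitagawa and McCloskey (2024). Bi, Kang and Taylor (2020) apply it after a test of instrument strength with one endogenous regressor. These methods remove nuisance parameters by conditioning on a sufficient statistic, which in general gives no reduction when the null is nonlinear.

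We replace sufficiency by a decomposition of the Gaussian law into one-dimensional Gaussian laws, or *needles*. This device is borrowed from convex geometry (Lovász and Simonovits, 1993; Eldan, 2013). Our Lemma S.1 is closest to Klartag (2018), who decomposes a complex Gaussian law into low-rank ones, and to Eldan, Koehler and Zeitouni (2022), who obtain rank-one decompositions of Ising measures that preserve the mean of a given function. The contribution here is the inferential result drawn from such a decomposition.

Section 2 illustrates the problem. Sections 3 and 4 give the model and the assumptions. Section 5 contains the finite-sample theory and Section 6 its application to proxy-SVARs. Section 7 concludes. All proofs are in the Supplement.

## 2. Motivating example: a variance share

Consider $n$ variables with known innovation covariance matrix $I_n$, no dynamics and one proxy. Treat the scaled sample covariance between innovations and proxy as $X\sim N(\lambda b,I_n)$, where $b$ is the impact vector, $|b|=1$, and $\lambda\ge0$ measures proxy strength. The target shock explains the share $\psi=b_1^2$ of the variance of the first variable. Hence $\mu=\lambda b$ satisfies
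$$
\mu_1^2-\psi|\mu|^2=0 .\tag{2}
$$

Although (2) is a single restriction, the squared distance from $X$ to its solution set cannot be compared with a $\chi^2_1$ critical value. At $\psi=1$, for instance, it is distributed as $\chi^2_{n-1}$.

Screening creates a separate problem, even for robust tests. Let $n=2$ and $\lambda=0$, and suppose results are reported only if $|X|^2>10$. The Anderson–Rubin statistic for the true value of $b_2/b_1$ equals $|X|^2\cos^2U$, where $U$ is a uniform angle independent of $|X|$. Among reported samples, a 5% test therefore rejects with probability at least $P(10\cos^2U>3.84)\approx0.57$.

Our approach starts from the statistic $F(X)=X_1^2-1-\psi(|X|^2-n)$, which has mean zero under (2). We show that $X$ can be generated by first drawing a line and then drawing a Gaussian point on it, in such a way that $F$ has mean zero *on each line*. Given the line, inference is one-dimensional, with or without screening. The line is unobserved, but it passes through $X$, so we try all lines through $X$. Without screening, the 95% set consists of the values $\psi$ that solve
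$$
(X_1-gv_1)^2-1+v_1^2=\psi\,\big(|X-gv|^2-n+|v|^2\big)
$$
for some $|g|\le1.96$ and $|v|\le1$. It is valid for every $n$ and every $\lambda$.

## 3. Model and identification strategies

Consider the $n$-variable model
$$
Y_t=\Pi_1Y_{t-1}+\dots+\Pi_lY_{t-l}+u_t,\qquad u_t=B_{\bullet1}\varepsilon_{1,t}+B_{\bullet2}\varepsilon_{2,t}.
$$
Here $\varepsilon_{1,t}$ contains the $k$ target shocks, $B=(B_{\bullet1},B_{\bullet2})=(\beta_{i,j})$ is nonsingular, and $\Sigma_u=BB'$. Fix a variable $i$, and let $\ell_h'$ be the $i$-th row of the $h$-th moving average matrix, which is a polynomial in the $\Pi$'s. The response to the $j$-th target shock is $\gamma_j(h)=\ell_h'B_{\bullet1}e_j$, with $e_j$ the $j$-th unit vector. The forecast error variance up to horizon $\bar h$ is $\tau^2=\sum_{h=0}^{\bar h}\ell_h'\Sigma_u\ell_h$.

The investigator has $k$ proxies $z_t$ for the target shocks, or $n-k$ proxies $w_t$ for the non-target shocks, or both. Their covariances with $u_t$ are
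$$
\Sigma_{u,z}=B_{\bullet1}\Lambda_z',\qquad \Sigma_{u,w}=B_{\bullet2}\Lambda_w' .
$$
The square relevance matrices $\Lambda_z$ and $\Lambda_w$ are unrestricted, and may be singular or zero. The target shocks are separated by taking the top $k\times k$ block of $B_{\bullet1}$ to be lower triangular, as in ACF's application to uncertainty shocks. The reduced form parameter $\delta\in\mathbb R^d$ collects the $\Pi$'s and the distinct second moments of $u_t$ and the proxies.

For a matrix $\Gamma$ with $n$ rows, put
$$
\Delta(\Gamma)=\det(\Sigma_u)\det(\Gamma'\Sigma_u^{-1}\Gamma),\qquad Q(\Gamma)=\det(\Sigma_u)\,\Gamma\operatorname{adj}(\Gamma'\Sigma_u^{-1}\Gamma)\Gamma',
$$
where adj denotes the adjugate. Each identification strategy is represented by a pair $(\Delta,Q)$:

- the *direct* strategy uses $\big(\Delta(\Sigma_{u,z}),\ Q(\Sigma_{u,z})\big)$;
- the *indirect* strategy uses $\big(\Delta(\Sigma_{u,w}),\ \Delta(\Sigma_{u,w})\Sigma_u-Q(\Sigma_{u,w})\big)$;
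- the *joint* strategy uses the sum of these two pairs.

Let $E_j$ contain the first $j$ columns of $I_n$. Define $H_0=1$, $H_j=\det(E_j'QE_j)$ and $K_j(h)=\det\big((E_{j-1},\ell_h)'QE_j\big)$.

**Proposition 1 (Polynomial identities).** *For each strategy and each parameter $\psi$ in the table, $f_0$ and $f_1$ are polynomials in $\delta$, and*
$$
f_0(\delta)\,\psi=f_1(\delta)\tag{3}
$$
*for all values of $\Lambda_z$ and $\Lambda_w$.*

| Parameter $\psi$ | $f_1$ | $f_0$ |
|---|---|---|
| Relative response $\gamma_j(h)/\beta_{j,j}$, with $\beta_{j,j}\ne0$ | $K_j(h)$ | $H_j$ |
| Squared absolute response $\gamma_j(h)^2$ | $K_j(h)^2$ | $\Delta H_{j-1}H_j$ |
| Variance share of shock $j$ | $\sum_{h\le\bar h}K_j(h)^2$ | $\tau^2\Delta H_{j-1}H_j$ |
| Variance share of all target shocks | $\sum_{h\le\bar h}\ell_h'Q\ell_h$ | $\tau^2\Delta$ |

*Moreover, $f_0(\delta)\ne0$ if at least one relevance matrix used by the strategy is nonsingular and, for the first three rows, $\beta_{1,1}\cdots\beta_{j,j}\ne0$. The last row does not require the triangular restriction.*

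Common factors of $f_0$ and $f_1$ may be cancelled. The identity survives by continuity, because structural parameters with $f_0(\delta)\neq0$ are dense. Under the direct or the indirect strategy, evaluating $f_1/f_0$ at the reduced form estimates gives the usual just-identified estimator.

## 4. Assumptions and asymptotics

Let $\mathcal P_T$ be a class of data generating processes for a sample of size $T$. Each $P\in\mathcal P_T$ has a reduced form parameter $\delta_P$ and an asymptotic covariance matrix $\Omega_P$. Along a sequence $P_T\in\mathcal P_T$ we write $\delta_T$ and $\Omega_T$. Dimensions and horizons are fixed.

**Assumption 1 (Reduced form).** The eigenvalues of $\Omega_P$ are uniformly bounded away from zero and infinity. There are estimators $\hat\delta$ and $\hat\Omega$, the latter positive definite, such that along every sequence $P_T\in\mathcal P_T$,
$$
T^{1/2}\Omega_T^{-1/2}(\hat\delta-\delta_T)\overset{d}{\to}N(0,I_d),\qquad \hat\Omega-\Omega_T\overset{p}{\to}0 .
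$$

This high-level condition does not involve the relevance of the proxies. Conditions of the same kind underlie Montiel Olea et al. (2021). ACF, in their Lemma S.1, obtain the normal limit for strong and weak proxies alike in stable VARs with mixing, possibly conditionally heteroskedastic, innovations.

Let $\mathcal S_T$ denote a pre-test outcome, such as "the non-target proxies pass the screen".

**Assumption 2 (Pre-test).** The probability of $\mathcal S_T$ given the data is a known Borel function $\pi_T(\hat\delta,\hat\Omega)$. Given $P_T\in\mathcal P_T$, put
$$
\tilde\pi_T(x,W)=\pi_T(\delta_T+T^{-1/2}\Omega_T^{1/2}x,\,W).
$$
Every subsequence has a further subsequence along which $\Omega_T\to\Omega$ and, for some Borel function $\pi$ and Lebesgue-null set $\mathcal N$,
$$
\tilde\pi_T(x_T,W_T)\to\pi(x)\quad\text{whenever } x_T\to x\notin\mathcal N,\ W_T\to\Omega .
$$

The case $\pi_T\equiv1$ corresponds to no pre-test. By Lemma S.3, Assumption 2 holds for each outcome of the following rules:

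(a) Rules determined by the signs of a bounded number of polynomials in $\hat\delta$ of bounded degree, whose coefficients may depend on $T$. These include thresholds on the smallest canonical correlation between proxies and innovations.

(b) A fixed positive threshold on a robust Wald statistic for $J\delta=0$, with $J$ fixed and of full row rank. An example is a first-stage test based on the covariances between one innovation and the proxies.

(c) Any rule that depends only on a fixed number of independent draws from $N(\hat\delta,\hat\Omega/T)$. An example is a normality test on the implied structural estimates.

## 5. Exact inference in the Gaussian experiment

Let $X\sim N(\mu,V)$, with $V$ known and positive definite. Let $\mathcal S$ be an event of positive probability with $P(\mathcal S\mid X)=\pi(X)$, for a known Borel function $\pi$. Fix $\alpha\in(0,1)$. Write $\Phi$ for the standard normal cdf and $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

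### 5.1 The confidence set

A pair $(g,v)\in\mathbb R\times\mathbb R^d$ represents the needle $N(X-gv,\,vv')$, on which the observation lies $g$ standard deviations from the center. For a Borel function $F:\mathbb R^d\to\mathbb R$, define
$$
A_F(g,v)=\int F\big(X+(s-g)v\big)\phi(s)\,ds,
\qquad
p(g,v)=\frac{\int_{|s|\ge|g|}\pi\big(X+(s-g)v\big)\phi(s)\,ds}{\int\pi\big(X+(s-g)v\big)\phi(s)\,ds},
$$
with $p=0$ if the denominator vanishes. The first quantity is the mean of $F$ on the needle. The second is a conditional $p$-value of the kind used by Lee et al. (2016). Put
$$
\mathcal I=\{(g,v):v'V^{-1}v\le1,\ p(g,v)\ge\alpha\},\qquad \mathcal C=\{A_F(g,v):(g,v)\in\mathcal I\},\tag{4}
$$
omitting from $\mathcal C$ any integral that is not absolutely convergent. If $\pi\equiv1$, then $p(g,v)\ge\alpha$ means $|g|\le c_\alpha$, and $\mathcal C$ has the form in (1).

**Proposition 2 (Conditional coverage in finite samples).** *For every $d$, $\mu$ and $\pi$ as above, and every $F$ with $E|F(X)|<\infty$,*
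$$
P\big(EF(X)\in\mathcal C\ \big|\ \mathcal S\big)\ \ge\ 1-\alpha .
$$
*Equality holds if $\pi\equiv1$ and $F$ is affine and nonconstant.*

The probability of $\mathcal S$ may be arbitrarily small, and the critical value does not grow with $d$.

To apply the result to a polynomial $f$, define the finite sum
$$
f^{V}=\sum_{r\ge0}\frac{(-1/2)^r}{r!}(\nabla'V\nabla)^rf .
$$
This is the classical Hermite correction, and $Ef^V(X)=f(\mu)$. Averaging along a needle applies the operator $\exp((v'\nabla)^2/2)$, so
$$
A_{f^V}(g,v)=f^{V-vv'}(X-gv).\tag{5}
$$
In words, we move the estimate by $g$ steps of size $v$ and correct the bias due to the remaining noise $V-vv'$. The *needle test* rejects $f(\mu)=0$ if (5) is nonzero for every $(g,v)\in\mathcal I$. By Proposition 2, its conditional level is at most $\alpha$.

### 5.2 A closed-form version

Suppose the pre-test is deterministic, so that $\pi$ is an indicator. Its *margin* $\rho$ is the distance from $X$ to $\{\pi=0\}$ in the norm $(x'V^{-1}x)^{1/2}$, with $\rho=\infty$ if there is no pre-test. For $\rho>0$, let $c(\rho)$ be the unique solution $c$ of
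$$
\frac{\Phi\big(\min(\rho,2c_\alpha)-c\big)}{\Phi(-c)}=\frac2\alpha-1 .\tag{6}
$$
Write $m_j(c)=\int(c+s)^j\phi(s)\,ds$ and $\|\nabla^jF(X)\|_V=\sup_{v'V^{-1}v\le1}|(v'\nabla)^jF(X)|$.

**Corollary 1 (Closed form).** *Let $F$ be a polynomial of degree at most $D$ and let $\pi$ be an indicator. If $\rho>0$, then $\mathcal C$ is contained in the interval $F(X)\pm R$, where*
$$
R=\sum_{j=1}^D\frac{m_j(c)}{j!}\|\nabla^jF(X)\|_V
=c\,\|\nabla F(X)\|_V+\frac{1+c^2}{2}\|\nabla^2F(X)\|_V+\cdots,\qquad c=c(\rho).
$$
*This interval, read as $\mathbb R$ when $\rho=0$, has conditional coverage at least $1-\alpha$. Moreover, $c(\rho)=c_\alpha$ whenever $\rho\ge2c_\alpha$.*

The leading term of $R$ is a critical value times the delta-method standard error. At the 5% level, margins of 1, 2 and 3 standard errors give critical values of about 3.9, 2.4 and 2.0. From a margin of 3.92 onwards, 1.96 can be used. The same function $c(\rho)$ serves for every deterministic pre-test and every polynomial restriction. It is similar in use to the $tF$ adjustment of Lee, McCrary, Moreira and Porter (2022), which controls unconditional size with a single instrument.

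The procedure also has power away from strong identification.

**Corollary 2 (Power).** *Let $F$ be a polynomial of degree at most $D$ and let $\pi\equiv1$. There is a constant $K$, depending only on $D$ and $\alpha$, such that $ER^2\le K^2\operatorname{Var}F(X)$ and, for every $\theta_0\neq EF(X)$,*
$$
P(\theta_0\in\mathcal C)\le(1+K)^2\,\frac{\operatorname{Var}F(X)}{(EF(X)-\theta_0)^2}.
$$

In Section 2, the statistic $F$ built for a hypothesized share $\psi_0\in[0,1]$ has mean $\lambda^2(\psi-\psi_0)$ and variance at most $4\lambda^2+2n$. The test therefore detects deviations of larger order than $1/\lambda+\sqrt n/\lambda^2$, uniformly in $n$.

## 6. Post-test inference on the IRFs

Let $\mathcal I_T$ be the set $\mathcal I$ in (4), computed with $X=\hat\delta$, $V=\hat V=\hat\Omega/T$ and $\pi=\pi_T(\cdot,\hat\Omega)$. Inverting the needle test of (3) gives the confidence set
$$
\mathcal C_T=\Big\{\psi:\ f_0^{\hat V-vv'}(\hat\delta-gv)\,\psi=f_1^{\hat V-vv'}(\hat\delta-gv)\ \text{ for some }(g,v)\in\mathcal I_T\Big\}.\tag{7}
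$$

**Proposition 3 (Uniform post-test validity).** *Under Assumptions 1 and 2, for every fixed $D$,*
$$
\limsup_{T\to\infty}\ \sup_{P\in\mathcal P_T}\ \sup_f\ \Big[P\big(\{\text{the needle test rejects }f(\delta)=0\}\cap\mathcal S_T\big)-\alpha P(\mathcal S_T)\Big]\le0,
$$
*where $f$ ranges over the polynomials of degree at most $D$ with $f(\delta_P)=0$. In particular, for each parameter and strategy in Proposition 1 and each $\eta>0$,*
$$
\liminf_{T\to\infty}\ \inf_{P\in\mathcal P_T:\ P(\mathcal S_T)\ge\eta}P(\psi_P\in\mathcal C_T\mid\mathcal S_T)\ \ge\ 1-\alpha .
$$

The singular values of the relevance matrices may vanish at arbitrary and different rates. Suppose the pre-test chooses among finitely many strategies, and each outcome satisfies Assumption 2. Applying the first display to each outcome and summing shows that the whole procedure is also uniformly valid unconditionally.

We next turn to strong identification. Let $\hat\psi=(f_1/f_0)(\hat\delta)$, and let $\widehat{se}$ be its delta-method standard error.

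**Proposition 4 (Strong identification).** *Let Assumption 1 hold, and consider a sequence with $\delta_T\to\delta_0$, $\Omega_T\to\Omega$ and $f_0(\delta_0)\ne0$.*

*(i) Without a pre-test, $\mathcal C_T$ is an interval with probability tending to one, and its endpoints are $\hat\psi\pm c_\alpha\widehat{se}+O_p(T^{-1})$.*

*(ii) Suppose there is a constant $\bar\pi>0$ such that $\tilde\pi_T(x_T,W_T)\to\bar\pi$ whenever $x_T$ converges and $W_T\to\Omega$. Then the Hausdorff distance between $\mathcal C_T$ and the interval $\hat\psi\pm c_\alpha\widehat{se}$ is $o_p(T^{-1/2})$.*

If $\nabla(f_1/f_0)(\delta_0)\ne0$, the remainders are negligible relative to $\widehat{se}$, and coverage tends to exactly $1-\alpha$. The condition in (ii) holds, for example, for passing a rule of type (b) when $J\delta_0\ne0$.

ACF suggest in their conclusions that strong non-target proxies should insure against weak target proxies when the two are used together. The joint strategy provides such insurance in both directions.

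**Corollary 3 (Joint use of the proxies).** *Let Assumption 1 hold and use the joint strategy, without a pre-test or under the condition in Proposition 4(ii). Suppose that $\delta_T$, $\Omega_T$ and the structural parameters converge. Suppose that in the limit $B$ is nonsingular and, for shock-specific parameters, $\beta_{1,1}\cdots\beta_{j,j}\ne0$. If at least one of $\Lambda_z,\Lambda_w$ has a nonsingular limit, Proposition 4 applies. If exactly one has, $\mathcal C_T$ is within Hausdorff distance $o_p(T^{-1/2})$ of the delta-method interval based on that group of proxies alone.*

When both groups are weak, Proposition 3 still applies. We add four remarks.

(i) Take one direct proxy, no pre-test and a relative impact response. After common factors are cancelled, (3) is linear in $\delta$ and (7) is exactly the Anderson–Rubin set.

(ii) Absolute responses are covered up to sign. Their signs relative to the impact on variable $j$ are inferred from the relative responses. At a zero response the gradient of $\gamma_j(h)^2$ vanishes, so Proposition 4 does not assert first-order efficiency for that parameter there.

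(iii) Computing (7) is a nonconvex problem, and an incomplete search can make the set too small. For deterministic pre-tests this is avoided by inverting the test of Corollary 1, with $\|\cdot\|_V$ bounded by the Frobenius norm of the standardized derivative array. Any lower bound may be used for the margin. The resulting set contains (7) and inherits its validity.

(iv) Sets for relative responses can be unbounded. No valid procedure can avoid this; see Dufour (1997).

## 7. Conclusions

In the normal location model with known covariance matrix, any unbiased estimator generates a confidence set that uses one-dimensional critical values and is valid conditional on any known pre-test. For recursive proxy-SVARs satisfying Assumptions 1 and 2, this gives post-test inference on IRFs and variance shares with several arbitrarily weak proxies, and it reproduces delta-method inference under the conditions of Proposition 4.

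The results have limits. Under weak proxies the sets may be conservative. We claim no optimality there and have not assessed them by simulation. The asymptotic theory keeps dimensions and horizons fixed, and it gives conditional coverage only for outcomes whose probability does not vanish. Finally, the pre-test must depend on the data through $(\hat\delta,\hat\Omega)$. Thus a version of ACF's test with a fixed number of Gaussian draws is covered, while their moving block version with a diverging number of draws is not.

---

# SUPPLEMENT

## S.1 Notation

Throughout, $G\sim N(0,I_d)$ and $\xi\sim N(0,1)$. The symbol $\preceq$ denotes the positive semidefinite order, and $h_F(a,\Sigma)$ is the mean of $F$ under $N(a,\Sigma)$. The Hermite polynomials are $He_m(t)=\exp(-\partial_t^2/2)\,t^m$. Coverage events are projections of Borel sets, so they are measurable once the probability space is completed.

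## S.2 Auxiliary lemmas

**Lemma S.1 (Gaussian needles).** *Let $F:\mathbb R^d\to\mathbb R$ be Borel with $E|F(G)|<\infty$. There is a random pair $(a,v)\in\mathbb R^d\times\mathbb R^d$, independent of $\xi$, such that $|v|\le1$, $a+\xi v\sim N(0,I_d)$ and*
$$
\int F(a+sv)\phi(s)\,ds=EF(G)\quad\text{almost surely},
$$
*the integral being absolutely convergent almost surely.*

The next lemma shows that a needle with mean zero is not destroyed by small perturbations of a polynomial.

**Lemma S.2 (Sign change).** *Let $F$ be a polynomial, let $F(x)\ne0$, and put $A(g,v)=\int F(x+(s-g)v)\phi(s)\,ds$. If $A(g,v)=0$ and $|v|\le1$, then $A$ takes both signs in every neighborhood of $(g,v)$ in $\mathbb R\times\{|v|\le1\}$.*

**Lemma S.3 (Pre-tests).** *Each outcome of a rule of type (a), (b) or (c) in Section 4 satisfies Assumption 2, given the eigenvalue bounds in Assumption 1.*

## S.3 Proofs of lemmas, corollaries and propositions

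### S.3.1 Proof of Lemma S.1

For $d=1$, take $a=0$ and $v=1$. Let $d\ge2$. Call a probability measure $\nu$ on $\mathbb R^d\times\{0\preceq\Sigma\preceq I_d\}$ a *decomposition* if $\int N(a,\Sigma)\,d\nu=N(0,I_d)$. We use two facts.

First, the set of decompositions is weakly compact. It is tight because $\int|a|^2d\nu\le d$. It is closed because $h_\chi$ is bounded and continuous whenever $\chi$ is.

Second, for every decomposition and every $\chi$ with $E|\chi(G)|<\infty$, the mean $h_\chi$ exists $\nu$-almost surely and
$$
\int|h_\chi|\,d\nu\le E|\chi(G)| .\tag{S.1}
$$

*Step 1: smooth $F$.* Let $F$ be smooth with compact support, and put $\kappa=\sup_{x,\,|u|=1}|(u'\nabla)^2F(x)|$. Fix $\epsilon\in(0,1)$. We run the following Markov chain from $(a,\Sigma)=(0,I_d)$.

If the second largest eigenvalue of $\Sigma$ is below $\epsilon$, the chain stops. Otherwise the eigenvectors with eigenvalues at least $\epsilon$ span a space of dimension at least two. Choose in this space, in a Borel manner, a unit vector $u$ with $u'\nabla_ah_F(a,\Sigma)=0$. Then move to
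$$
\big(a+\sqrt\epsilon\,\zeta u,\ \Sigma-\epsilon uu'\big),
$$
where $\zeta$ is a fresh standard normal variable. The choice of $u$ ensures that $\Sigma-\epsilon uu'\succeq0$.

Averaging the new Gaussian law over $\zeta$ returns $N(a,\Sigma)$. Hence the law of the state is a decomposition at every step, and $h_F$ evaluated along the chain is a martingale. Each move lowers the trace by $\epsilon$, so the chain stops after at most $d/\epsilon$ moves.

To bound the martingale increments, put $\omega(\zeta)=h_F(a+\sqrt\epsilon\,\zeta u,\Sigma-\epsilon uu')$. Then
$$
E\omega'(\zeta)=\sqrt\epsilon\,u'\nabla_ah_F(a,\Sigma)=0,\qquad |\omega''|\le\epsilon\kappa .
$$
The Gaussian Poincaré inequality, $\operatorname{Var}\chi(\zeta)\le E\chi'(\zeta)^2$, applied twice gives
$$
\operatorname{Var}\omega(\zeta)\le E\omega'(\zeta)^2=\operatorname{Var}\omega'(\zeta)\le\epsilon^2\kappa^2 .
$$
The terminal law $\nu_\epsilon$ therefore satisfies $\int(h_F-EF(G))^2d\nu_\epsilon\le d\,\epsilon\,\kappa^2$. Under $\nu_\epsilon$ the second eigenvalue of $\Sigma$ is below $\epsilon$. Both $h_F$ and this eigenvalue are bounded and continuous. Thus any weak limit point as $\epsilon\to0$ is a decomposition concentrated on $\{\operatorname{rank}\Sigma\le1,\ h_F=EF(G)\}$.

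*Step 2: integrable $F$.* Choose smooth, compactly supported $F_r$ with $E|F_r(G)-F(G)|\to0$, and let $\nu_r$ be the decompositions from Step 1. Along a subsequence, $\nu_r$ converges weakly to a decomposition $\nu$ concentrated on the closed set $\{\operatorname{rank}\Sigma\le1\}$. For fixed $j$, (S.1) gives
$$
\int|h_{F_j}-EF(G)|\,d\nu_r\le E|F_j(G)-F_r(G)|+|EF_r(G)-EF(G)| .
$$
Let $r\to\infty$, using that $h_{F_j}$ is bounded and continuous, and then apply (S.1) to $F-F_j$. This yields
$$
\int|h_F-EF(G)|\,d\nu\le2E|F_j(G)-F(G)| .
$$
The right side tends to zero as $j\to\infty$, so $h_F=EF(G)$ holds $\nu$-almost surely. Finally, draw $(a,\Sigma)$ from $\nu$ independently of $\xi$, and write $\Sigma=vv'$ with a Borel choice of $v$. ∎

### S.3.2 Proof of Lemma S.2

Put $a=x-gv$ and $\chi(t)=\int F(a+(t+s)v)\phi(s)\,ds$. The polynomial $t\mapsto F(a+tv)$ is nonzero because $F(x)\ne0$. Gaussian averaging preserves its leading term, so $\chi$ is nonzero too. Since $\chi(0)=0$, the lowest-order term of $\chi$ is $bt^m$, with $b\ne0$ and $m\ge1$.

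For $\eta\in(0,1)$ and $y\in\mathbb R$, set
$$
v_\eta=\sqrt{1-\eta^2}\,v,\qquad g_\eta=\frac{g-\eta y}{\sqrt{1-\eta^2}} .
$$
Then $x-g_\eta v_\eta=a+\eta yv$, and the variance along the line is reduced from $1$ to $1-\eta^2$. Therefore
$$
A(g_\eta,v_\eta)=\big(e^{-\eta^2\partial_t^2/2}\chi\big)(\eta y)=b\,\eta^mHe_m(y)+O(\eta^{m+1}).
$$
Since $He_m$ has simple real zeros, it takes both signs. For each fixed $y$ we have $|v_\eta|\le1$ and $(g_\eta,v_\eta)\to(g,v)$ as $\eta\to0$. ∎

### S.3.3 Proof of Lemma S.3

Pass to a subsequence with $\Omega_T\to\Omega$.

(a) Along a further subsequence, the map from sign patterns to outcomes is fixed, and each polynomial is either always or never identically zero. Express each nonzero polynomial in the local variable $x$, and divide it by the Euclidean norm of its coefficients. Along a further subsequence these polynomials converge to nonzero polynomials. The signs converge at every $x$ outside the union of the zero sets of the limits, which is a null set.

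(b) Along a further subsequence, $T^{1/2}J\delta_T$ either converges or diverges in norm. In the first case the Wald statistic converges to a nonconstant polynomial in $x$, whose level sets are null. In the second case it diverges for every $x$.

(c) In local coordinates the draws have law $N(x,S)$, with $S=\Omega_T^{-1/2}W\Omega_T^{-1/2}$. The joint law of a fixed number of draws is continuous in total variation as a function of $x$ and positive definite $S$. The outcome probabilities are therefore equicontinuous in $(x,S)$, and the Arzelà–Ascoli theorem applies. ∎

### S.3.4 Proof of Proposition 1

Any minor of $\Gamma'\Sigma_u^{-1}\Gamma$, multiplied by $\det\Sigma_u$, equals up to sign the determinant of $\Sigma_u$ bordered by columns of $\Gamma$ and a zero block. Hence $\Delta$ and $Q$ are polynomials in $\delta$, and so are $f_0$ and $f_1$.

For $\Gamma=B_{\bullet1}\Lambda_z'$ we have $\Gamma'\Sigma_u^{-1}\Gamma=\Lambda_z\Lambda_z'$. Every square matrix $\Lambda$ satisfies $\Lambda'\operatorname{adj}(\Lambda\Lambda')\Lambda=(\det\Lambda)^2I$. Thus
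$$
\Delta(\Sigma_{u,z})=\det(\Sigma_u)(\det\Lambda_z)^2,\qquad Q(\Sigma_{u,z})=\Delta(\Sigma_{u,z})B_{\bullet1}B_{\bullet1}' .
$$
The same identities hold for $w_t$, with $\Lambda_w$ and $B_{\bullet2}B_{\bullet2}'=\Sigma_u-B_{\bullet1}B_{\bullet1}'$. Under all three strategies, therefore, $Q=\Delta\,B_{\bullet1}B_{\bullet1}'$. Moreover, $\Delta>0$ exactly when a relevance matrix in use is nonsingular. This proves the claims for the last row.

Let $b_j=\beta_{1,1}\cdots\beta_{j,j}$ and $b_0=1$. By triangularity, $E_j'B_{\bullet1}=(L_j,0)$, where $L_j$ is lower triangular with determinant $b_j$. The first $j$ columns of $(E_{j-1},\ell_h)'B_{\bullet1}$ form a lower triangular matrix with determinant $b_{j-1}\gamma_j(h)$. Consequently
$$
H_j=\Delta^jb_j^2,\qquad K_j(h)=\Delta^jb_{j-1}b_j\,\gamma_j(h).
$$
The claims for the first three rows follow by substitution. ∎

### S.3.5 Proof of Proposition 2

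The construction is equivariant under affine changes of variables, so we may take $\mu=0$ and $V=I_d$. Coverage depends only on the joint law of $X$ and the indicator of $\mathcal S$. We may therefore set $X=a+\xi v$, with $(a,v)$ from Lemma S.1, and $\mathcal S=\{U\le\pi(X)\}$, with $U$ an independent uniform variable on $[0,1]$.

Since $X+(s-\xi)v=a+sv$, the lemma gives $A_F(\xi,v)=EF(X)$ almost surely.

Now condition on a value of $(a,v)$ with $\int\pi(a+sv)\phi(s)\,ds>0$. Given this value and $\mathcal S$, the variable $\xi$ has density proportional to $\pi(a+sv)\phi(s)$. Under this density $|\xi|$ has a continuous survival function, and $p(\xi,v)$ is that function evaluated at $|\xi|$. Hence $p(\xi,v)$ is conditionally uniform. The remaining values of $(a,v)$ give $\mathcal S$ probability zero. Integrating over $(a,v)$,
$$
E\big[\pi(X)\,\mathbb I\{p(\xi,v)\le\alpha\}\big]=\alpha\,E\pi(X).\tag{S.2}
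$$
On the event $\{p(\xi,v)>\alpha\}$ we have $(\xi,v)\in\mathcal I$, and hence $EF(X)\in\mathcal C$ almost surely. Dividing (S.2) by $P(\mathcal S)=E\pi(X)$ proves the inequality.

If $F$ is affine and $\pi\equiv1$, then $A_F(g,v)=F(X)-g\,v'\nabla F$. The set $\mathcal C$ is the interval $F(X)\pm c_\alpha(\nabla F'V\nabla F)^{1/2}$, whose coverage is $1-\alpha$ when $\nabla F\neq0$. ∎

### S.3.6 Proof of Corollary 1

Put $\bar\rho=\min(\rho,2c_\alpha)$. By strict log-concavity of $\Phi$, the ratio $\Phi(\bar\rho-c)/\Phi(-c)$ is strictly increasing in $c$, and it tends to infinity. At $c=c_\alpha$ it is at most $2/\alpha-1$, with equality if $\bar\rho=2c_\alpha$. So (6) has a unique solution $c(\rho)\ge c_\alpha$, and $c(\rho)=c_\alpha$ for $\rho\ge2c_\alpha$.

We claim that $|g|\le c(\rho)$ on $\mathcal I$. Since $(g,v)$ and $(-g,-v)$ represent the same needle, it suffices to consider $g>c_\alpha$. Write $p(g,v)=O/(O+I)$, where $O$ and $I$ are the integrals of $\pi(X+(s-g)v)\phi(s)$ over $|s|\ge g$ and $|s|<g$. Clearly $O\le2\Phi(-g)$.

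The interval $(g-\bar\rho,g)$ lies in $(-g,g)$. On it, $\pi(X+(s-g)v)=1$ by the definition of the margin. Hence $I\ge\Phi(\bar\rho-g)-\Phi(-g)$. The condition $p(g,v)\ge\alpha$ gives $I\le(1-\alpha)O/\alpha$, and therefore
$$
\frac{\Phi(\bar\rho-g)}{\Phi(-g)}\le\frac2\alpha-1 .
$$
This proves the claim.

Taylor's formula gives
$$
A_F(g,v)-F(X)=\sum_{j=1}^D\frac{E(\xi-g)^j}{j!}\,(v'\nabla)^jF(X).
$$
By symmetry, $|E(\xi-g)^j|=m_j(|g|)$. The polynomial $m_j$ has nonnegative coefficients, so $m_j(|g|)\le m_j(c(\rho))$. This gives the inclusion, and coverage follows from Proposition 2. ∎

### S.3.7 Proof of Corollary 2

Standardize to $\mu=0$ and $V=I_d$. Let $F_{(r)}$ be the component of $F$ of degree $r$ in its Hermite expansion. The sum of squares of all ordered $j$-th partial derivatives of $F$ has expectation $\sum_{r=j}^D\frac{r!}{(r-j)!}EF_{(r)}(X)^2$. This sum of squares bounds $\|\nabla^jF(X)\|_V^2$. Thus, for $1\le j\le D$,
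$$
E\|\nabla^jF(X)\|_V^2\le\frac{D!}{(D-j)!}\operatorname{Var}F(X).
$$
Minkowski's inequality gives the first claim with
$$
K=\sum_{j=1}^D\frac{m_j(c_\alpha)}{j!}\Big(\frac{D!}{(D-j)!}\Big)^{1/2}.
$$
If $\theta_0\in\mathcal C$, then $|EF(X)-\theta_0|\le|F(X)-EF(X)|+R$. The second moment of the right side is at most $(1+K)^2\operatorname{Var}F(X)$. Markov's inequality completes the proof. ∎

### S.3.8 Proof of Proposition 3

*Reduction to a limit experiment.* Take a subsequence, processes $P_T$ and polynomials $f_T$ along which the upper limit is attained. The zero polynomial is almost surely not rejected on $\mathcal S_T$, because $(0,0)\in\mathcal I_T$ whenever $\pi_T(\hat\delta,\hat\Omega)>0$. We may thus assume $f_T\not\equiv0$.

Let $\tilde f_T(x)$ be $f_T(\delta_T+T^{-1/2}\Omega_T^{1/2}x)$ divided by the Euclidean norm of its coefficients. This rescaling does not affect the test. Pass to a further subsequence along which Assumption 2 applies and $\tilde f_T\to\tilde f$. The limit is nonzero and satisfies $\tilde f(0)=0$. Its Hermite correction $F=\tilde f^{I_d}$ is a nonzero polynomial with $EF(G)=0$.

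Put $X_T=T^{1/2}\Omega_T^{-1/2}(\hat\delta-\delta_T)$ and $M_T=\Omega_T^{-1/2}\hat\Omega^{1/2}$. Parametrize the directions as $T^{-1/2}\hat\Omega^{1/2}u$, with $|u|\le1$. The test does not reject if some $(g,u)$ satisfies $A_T(g,u)=0$ and $p_T(g,u)\ge\alpha$, where
$$
A_T(g,u)=\int\tilde f_T^{\,M_TM_T'}\big(X_T+(s-g)M_Tu\big)\phi(s)\,ds
$$
and $p_T$ is the ratio defining $p$, computed from $\tilde\pi_T(X_T+(s-g)M_Tu,\hat\Omega)$.

The quantity to be bounded is
$$
E\big[\tilde\pi_T(X_T,\hat\Omega)\,(\mathbb I\{\text{reject}\}-\alpha)\big],\tag{S.3}
$$
which depends only on the law of $(X_T,\hat\Omega)$. By Skorokhod's representation, we may assume $(X_T,\hat\Omega)\to(G,\Omega)$ almost surely, so that $M_T\to I_d$. Enlarging the probability space, write $G=a+\xi v$ as in Lemma S.1. Let $A$ and $p$ denote the needle mean of $F$ and the conditional $p$-value computed from the observation $G$ and the limit function $\pi$. Then $A_T\to A$ pointwise.

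Almost surely, the following hold:

- $A(\xi,v)=0$;
- $F(G)\ne0$ and $G\notin\mathcal N$;
- $a+sv\notin\mathcal N$ for almost every $s$.

The last statement follows from $P(a+\xi v\in\mathcal N)=0$ by Fubini's theorem.

*The limiting needle survives.* Fix a sample point with these properties and with $p(\xi,v)>\alpha$. The denominator of $p(\xi,v)$ is then positive. If $(g_T,u_T)\to(\xi,v)$ along any subsequence, then $X_T+(s-g_T)M_Tu_T\to a+sv$ for each $s$. Assumption 2 and dominated convergence give $p_T(g_T,u_T)\to p(\xi,v)$.

It follows that there is a convex neighborhood $\mathcal U$ of $(\xi,v)$ in $\mathbb R\times\{|u|\le1\}$ on which $p_T>\alpha$ for all large $T$. Otherwise one could choose a sequence violating the convergence just shown.

By Lemma S.2, $\mathcal U$ contains two points at which $A$ has strictly opposite signs. For large $T$, so has $A_T$. Since $A_T$ is continuous, it vanishes on the segment joining these points. The test therefore does not reject for large $T$.

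*Conclusion.* We have shown that $\limsup_T\mathbb I\{\text{reject}\}\le\mathbb I\{p(\xi,v)\le\alpha\}$ almost surely. Also $\tilde\pi_T(X_T,\hat\Omega)\to\pi(G)$ almost surely. By Fatou's lemma for bounded variables, the upper limit of (S.3) is at most
$$
E\big[\pi(G)\,(\mathbb I\{p(\xi,v)\le\alpha\}-\alpha)\big].
$$
This is zero by (S.2), which holds trivially if $E\pi(G)=0$.

For the second claim, apply the first to $f=f_1-\psi_Pf_0$. This polynomial has bounded degree and vanishes at $\delta_P$ by Proposition 1. Then divide by $P(\mathcal S_T)\ge\eta$. ∎

### S.3.9 Proof of Proposition 4

(i) For fixed $c>0$, let $\mathcal C_T(c)$ be the set (7) with $\mathcal I_T$ replaced by $\{|g|\le c,\ v'\hat V^{-1}v\le1\}$. Uniformly on this index set, $v=O_p(T^{-1/2})$ and $\hat V-vv'=O_p(T^{-1})$. Hence, for $r=0,1$,
$$
f_r^{\hat V-vv'}(\hat\delta-gv)=f_r(\hat\delta)-g\,v'\nabla f_r(\hat\delta)+O_p(T^{-1}).
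$$
Since $f_0(\delta_0)\ne0$, the expression for $r=0$ stays away from zero with probability tending to one. The set $\mathcal C_T(c)$ is then the range of a continuous ratio on a compact connected set, so it is an interval. The ratio equals
$$
\hat\psi-g\,v'\nabla(f_1/f_0)(\hat\delta)+O_p(T^{-1})
$$
uniformly, and its linear term ranges over $[-c\,\widehat{se},c\,\widehat{se}]$. The endpoints are therefore $\hat\psi\pm c\,\widehat{se}+O_p(T^{-1})$. Take $c=c_\alpha$.

(ii) Use the notation of Section S.3.8. The hypothesis and the tightness of $X_T$ imply that, for each fixed $L$,
$$
\sup_{|t|\le L,\ |u|\le1}\big|\tilde\pi_T(X_T+tM_Tu,\hat\Omega)-\bar\pi\big|\overset{p}{\to}0 .
$$
Truncating the integrals shows that $p_T(g,u)\to2\Phi(-|g|)$ in probability, uniformly over $|u|\le1$ and bounded $g$.

For $|g|\ge1$, the numerator of $p_T$ is at most $2\phi(g)/|g|$. With probability tending to one, the denominator is at least $\bar\pi\phi(g)/2$ for all such $g$ and all $u$. To see this, integrate over the unit interval that ends at $g$ on the side of the origin. Thus $p_T(g,u)\le4/(\bar\pi|g|)$, which is below $\alpha$ for $|g|>4/(\alpha\bar\pi)$.

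Consequently, for every small $\epsilon>0$, with probability tending to one,
$$
\mathcal C_T(c_\alpha-\epsilon)\subseteq\mathcal C_T\subseteq\mathcal C_T(c_\alpha+\epsilon).
$$
The result follows from the expansion in (i) and $\widehat{se}=O_p(T^{-1/2})$. ∎

### S.3.10 Proof of Corollary 3

Proposition 1 gives $f_0(\delta_0)\ne0$, which proves the first claim.

Suppose exactly one limiting relevance matrix is singular, and let $\Gamma$ be the corresponding covariance block. For all $\delta$ near $\delta_0$, the matrix $\Sigma_u$ is positive definite and
$$
\Delta(\Gamma)\ge0,\qquad 0\preceq Q(\Gamma)\preceq\Delta(\Gamma)\Sigma_u .
$$
For $\Gamma$ of full column rank this is the projection inequality $\Gamma(\Gamma'\Sigma_u^{-1}\Gamma)^{-1}\Gamma'\preceq\Sigma_u$. The general case follows by continuity.

The nonnegative function $\Delta(\Gamma)$ is a polynomial that vanishes at $\delta_0$, so it is $O(|\delta-\delta_0|^2)$. The same then holds for $Q(\Gamma)$. Hence the ratios $f_1/f_0$ for the joint strategy and for the strong group alone have the same value and gradient at $\delta_0$.

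By (3), both ratios equal the true parameter at $\delta_T$ for large $T$. The mean value theorem shows that the two estimators differ by $o_p(T^{-1/2})$. By continuity of the gradients, so do their standard errors. Proposition 4 completes the proof. ∎
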